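\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,mathtools}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\xd}{x_{\mathrm d}}
\newcommand{\bxd}{\bar x_{\mathrm d}}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\ch}{ch}

\begin{document}

\title{Hierarchical Barrier Integral Control: Smooth Bounded-Gain Asymptotic Tracking for Unknown Detectable Time-Invariant Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study global asymptotic tracking inside a prescribed funnel for high-order control-affine MIMO systems. The dynamics are unknown and locally Lipschitz, the unmeasured internal state is bounded whenever the measured state is, and the input matrix is positive definite up to an unknown constant matrix factor. Barrier Integral Control (BRIC) addresses this problem with smooth feedback when the control direction is known and the dynamics along the reference settle to constants in $L^2$. We construct one smooth controller that covers this case and also every time-invariant, incrementally detectable plant of the class, for every reference whose derivatives up to the order of the plant are bounded. In particular, it exactly rejects persistent disturbances produced by unknown observable nonlinear oscillators of unknown order. All signals and the incremental gain of the controller remain bounded. The price is a memory that is finite at each time but grows without bound. We also prove two limits of bounded-gain control. A family of disturbance envelopes can be tolerated if and only if its members share a decay rate, which may be arbitrarily slow. Moreover, detectability cannot be dropped, even for a known plant.
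\end{abstract}

\section{Introduction}\label{sec:intro}

An unknown nonlinear plant can be forced onto a reference by feedback that is infinitely sensitive near zero error. The task is harder when the sensitivity has to stay bounded. The corrective action then vanishes with the error, and the controller must itself generate the input that keeps the plant on the reference.

Funnel control and Prescribed Performance Control enforce transient specifications without a model \cite{irs,br}. Their asymptotic versions mostly give up bounded sensitivity, by letting the funnel shrink to zero \cite{lt,bir} or by using discontinuous feedback \cite{vd}. The robust integral of the sign of the error (RISE) \cite{xian} yields a continuous input, but retains a discontinuity inside the controller. It was recently combined with a funnel in \cite{gvkb}, for single-input plants with twice differentiable data and for gains above plant-dependent thresholds.

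Designs with bounded sensitivity rely on structure instead. Internal models handle signals from linear exosystems with known \cite{bht} or unknown \cite{sim} frequencies. For unstructured continuous uncertainty, there are regulation problems that no smooth finite-dimensional regulator solves robustly \cite{bam}. The nonparametric adaptive law of \cite{bts} has infinite memory and tracks asymptotically, provided that the input matrix is known and the uncertainty is a function of the measured state in a known reproducing kernel Hilbert space. H\"older uncertainties of the measured state are treated in discrete time in \cite{cal}.

The work closest to this paper is the Barrier Integral Control (BRIC) of Verginis \cite{ver}. Its Theorem~1 states that a smooth law, consisting of a barrier and two integrators, achieves global asymptotic tracking within a funnel and with bounded signals. It assumes that the drift, net of the $k$th derivative of the reference, and the input matrix differ from constants by square-integrable terms along the reference. This typically excludes persistently moving references, persistent disturbances, and any lasting influence of the internal dynamics. Arbitrary trajectories and unknown control directions are left open there.

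This paper obtains the same guarantees for a much larger class. Besides the systems of \cite{ver}, Theorem~\ref{thm:main} covers all time-invariant plants of the same form whose internal state is incrementally detectable, and all references with bounded derivatives up to order $k$. The internal dynamics need not forget their initial state, so they may contain unknown nonlinear exosystems. The input matrix may be state dependent and nonsymmetric, and its direction is unknown. Unstructured disturbances may lie in any $L^q$, $q<\infty$, or decay at any rate fixed in advance. The feedback is smooth and its incremental gain is bounded. Theorem~\ref{thm:limits} shows that, for controllers with this last property, a rate is necessary and the detectability hypothesis cannot be deleted. The designs of \cite{lt,bir,vd,gvkb} tolerate persistent unstructured disturbances, which by the same theorem is impossible with bounded gain.

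The construction borrows several ideas. Weights on a tree of successively finer nets come from chaining in online learning \cite{cl,cggg}. Convex combinations of models appear in multiple-model adaptive control \cite{hn}. The search over control directions goes back to Nussbaum and M{\aa}rtensson \cite{nus,mar}, and the combination of an initially infinite funnel with an error-integral gain is taken from \cite{ver}. Two further ingredients make these work with bounded gain. Fine levels of the tree adapt only while the error is small, and detectability is used to express the unknown terms through the past of the reference and of the filtered input. Unlike BRIC, the resulting controller is neither approximation-free nor of fixed dimension. The result concerns what feedback can achieve, and we do not propose the controller for implementation.

Sec.~\ref{sec:PF} states the problem. Sec.~\ref{sec:main} presents the controller and the main theorem, and Sec.~\ref{sec:limits} the two limitations. Sec.~\ref{sec:ex} gives examples and Sec.~\ref{sec:concl} concludes.

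\section{Problem Formulation}\label{sec:PF}

We write $\|\cdot\|$ for the Euclidean and Frobenius norms, $\|\cdot\|_\infty$ for the maximum norm of a vector, and $\sym A\coloneqq(A+A^\top)/2$. As in \cite{ver}, the plant is
\begin{subequations}\label{eq:plant}
\begin{align}
\dot x_i&=x_{i+1},\quad i\in\{1,\dots,k-1\},\\
\dot x_k&=F(x,z,t)+G(x,z,t)u,\\
\dot z&=F_z(x,z,t),
\end{align}
\end{subequations}
with $k\ge2$, $x_i,u\in\R^n$ and $z\in\R^{n_z}$. Only $x=(x_1,\dots,x_k)$ is measured. The maps $F,G,F_z$ and the dimension $n_z$ are unknown.

A \emph{reference} is a $C^k$ function $\xd:\R_{\ge0}\to\R^n$ such that $\bxd\coloneqq(\xd,\dots,\xd^{(k-1)})$ and $\xd^{(k)}$ are bounded. The controller receives their current values, but neither their bounds nor their future. For a fixed $\lambda>0$ let
\[
e=(e_1,\dots,e_k)\coloneqq x-\bxd,\qquad s\coloneqq\Big(\frac{\mathrm d}{\mathrm dt}+\lambda\Big)^{k-1}e_1=\sum_{i=0}^{k-1}\binom{k-1}{i}\lambda^ie_{k-i}.
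\]
Then $\dot s=F+Gu-\xd^{(k)}+\Phi e$ for a constant matrix $\Phi$. The vector $(e_1,\dots,e_{k-1})$ obeys a linear system with input $s$ and all eigenvalues at $-\lambda$. Hence, for $\lambda_0\in(0,\lambda)$, there is $C_0=C_0(k,\lambda,\lambda_0)$ such that, for $t\ge t_0\ge0$,
\begin{equation}\label{eq:filter}
\|e(t)\|\le C_0\Big(\exp(-\lambda_0(t-t_0))\|e(t_0)\|+\|s(t)\|+\int_{t_0}^t\exp(-\lambda_0(t-\tau))\|s(\tau)\|\dd\tau\Big).
\end{equation}

The first two objectives are $e(t)\to0$ and $\|s(t)\|<\phi(t)$ for $t>0$, from every initial state. The funnel $\phi:(0,\infty)\to(0,\infty)$ is bounded on $[t_0,\infty)$ for each $t_0>0$. Further, $\beta\coloneqq\phi^{-2}$, with $\beta(0)\coloneqq0$, is $C^1$ on $\R_{\ge0}$, and $\beta,\dot\beta$ are bounded. An example is $\phi(t)=t^{-1}\exp(-ct)+\underline\phi$ with $c,\underline\phi>0$. Componentwise funnels $\phi_1,\dots,\phi_n$ as in \cite{ver} are enforced by taking $\phi^{-2}=\sum_i\phi_i^{-2}$.

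The third objective concerns sensitivity. A \emph{controller} has a state $\xi$ in a Banach space, a fixed initial value, and equations
\[
\dot\xi(t)=\mathcal A(t,X),\qquad u(t)=\mathcal B(t,X),\qquad X\coloneqq(x,\xi),
\]
whose right-hand sides depend only on the restriction of $X$ to $[0,t]$. The reference enters through the argument $t$. We consider only controllers for which the closed loop has at most one $C^1$ solution on each interval $[0,t]$ from a given initial state. Let $\|X\|_t\coloneqq\max_{[0,t]}(\|x\|+\|\xi\|)$.

\begin{definition}\label{def:gain}
Let $m\in\mathbb N$. A closed-loop solution is \emph{$m$-regular at $t$} if
\[
\|\mathcal A(t,X')-\mathcal A(t,X)\|+\|\mathcal B(t,X')-\mathcal B(t,X)\|\le m\|X'-X\|_t
\]
for every continuous $X'$ in the domain of these maps with $\|X'-X\|_t\le1/m$. It has \emph{bounded gain} if it exists on $\R_{\ge0}$ and, for some $m$, is $m$-regular at every $t$.
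\end{definition}

By Gronwall's inequality, a measurement error of size $\varepsilon$ that starts at $t_0$ then changes the controller output by at most $m\varepsilon\exp(m(t-t_0))$, as long as this quantity is below one, however late $t_0$ is. BRIC has bounded gain whenever its signals are bounded. Signum terms and funnels that shrink to zero do not.

A \emph{rate} is a nonincreasing function $\R_{\ge0}\to(0,\infty)$ that tends to zero. The designer fixes a rate $\delta_*$, which may decay arbitrarily slowly. A measurable function $\delta\ge0$ is \emph{negligible} if $\delta\le C\delta_*+\delta_1$ for some constant $C$, some $q\in[1,\infty)$ and some nonnegative $\delta_1\in L^q(\R_{\ge0})$. None of the constants in the following assumptions is known to the controller.

\begin{assumption}\label{a:reg}
$F,G,F_z$ are continuous. For every compact $\mathcal C\subset\R^{kn+n_z}$, they are Lipschitz in $(x,z)\in\mathcal C$ uniformly in $t$, and $F,G$ are bounded on $\mathcal C\times\R_{\ge0}$.
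\end{assumption}

\begin{assumption}\label{a:G}
For every compact $\mathcal C$ there are $Q\in\R^{n\times n}$ and $g>0$ such that $\sym(GQ)\succeq gI$ on $\mathcal C\times\R_{\ge0}$.
\end{assumption}

\begin{assumption}\label{a:z}
For every $R$ there is $R'$ such that, if $x$ is continuous with $\|x\|\le R$ on $[t_0,t]$ and $\|z(t_0)\|\le R$, then the solution of $\dot z=F_z(x,z,t)$ satisfies $\|z\|\le R'$ on $[t_0,t]$.
\end{assumption}

\begin{assumption}\label{a:main}
At least one of the following holds.

(A) There are constants $F_{\mathrm d},G_{\mathrm d}$ such that, for every bounded measurable $\mathsf z(\cdot)$, the function $\|F(\bxd,\mathsf z,t)-\xd^{(k)}-F_{\mathrm d}\|+\|G(\bxd,\mathsf z,t)-G_{\mathrm d}\|$ is negligible.

(B) $G$ and $F_z$ do not depend on $t$, and $F=F^0(x,z)+d(t)$ with $\|d\|$ negligible. The undisturbed plant ($d=0$) is incrementally detectable: for every $R$ there are $T,L>0$ such that any two of its solutions on $[0,T]$ with the same continuous input, and with $x,z,u$ bounded in norm by $R$, satisfy
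\begin{equation}\label{eq:det}
\|z^1(T)-z^2(T)\|\le\tfrac12\|z^1(0)-z^2(0)\|+L\max_{[0,T]}\|x^1-x^2\|.
\end{equation}
\end{assumption}

With $Q=I$, Assumptions~\ref{a:reg}--\ref{a:z} are the first three assumptions of \cite{ver}, in the form in which the proof there uses them: the eigenvalue bound is uniform in time, and bounded $x$ gives bounded $z$. That proof also uses the boundedness of $\xd^{(k)}$, in its application of Barbalat's lemma. The fourth assumption of \cite{ver} implies (A) with $q=2$. Alternative (B) places no condition on the reference. Inequality \eqref{eq:det} is a finite-horizon, exponential form of incremental output-to-state stability \cite{sw}. It asks that a difference between internal states either decay or become visible in $x$.

\section{Hierarchical Barrier Integral Control}\label{sec:main}

Fix a $C^\infty$ function $\omega:\R\to[0,1]$ that equals $1$ on $(-\infty,1]$, equals $0$ on $[2,\infty)$, and decreases strictly in between. Fix times $0=\tau_0<\tau_1<\cdots\to\infty$ with $\delta_*(\tau_\ell)\le2^{-\ell}\delta_*(0)$, and set
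\[
\theta_\ell(t)\coloneqq\omega(\tau_\ell+1-t),\qquad\delta_0(t)\coloneqq\sum_{\ell:\,\tau_\ell>t}2^{-\ell}.
\]
Thus $\theta_\ell=0$ for $t\le\tau_\ell-1$ and $\theta_\ell=1$ for $t\ge\tau_\ell$. Also $\delta_0=2^{-\ell}$ on $[\tau_\ell,\tau_{\ell+1})$, so $\delta_*\le\delta_*(0)\delta_0$. Let $Q_1,Q_2,\dots$ list every rational $n\times n$ matrix of norm at most one infinitely often. The controller consists of \emph{stages} $j=1,2,\dots$, each with \emph{levels} $\ell=0,1,\dots$. We omit the stage index where no confusion can arise.

\noindent\textbf{Step I}: Filter the input by $\dot U=-U+u$, $U(0)=0$. Let $w\coloneqq(\bxd,U)$, with $w(t)\coloneqq w(0)$ for $t<0$. The \emph{record} of stage $j$ and level $\ell$ is
\[
r_\ell(t)\coloneqq\tanh\Big(\tfrac1j\big(\xd^{(k)}(t),\,w(t),\,w(t-2^{-\ell}),\,w(t-2\cdot2^{-\ell}),\dots,w(t-\ell^2)\big)\Big)\in[-1,1]^{m_\ell},
\]
where $\tanh$ acts entrywise and $m_\ell$ is the number of entries. Since $r_\ell$ is a subvector of $r_{\ell+1}$, a function of the former is also regarded as a function of the latter. Models take values in the compact convex set
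\[
\mathcal K_j\coloneqq\big\{[A_0\ A_1]:\ A_0\in\R^n,\ A_1\in\R^{n\times n},\ \|[A_0\ A_1]-[0\ I]\|\le j,\ \sym A_1\succeq I\big\}.
\]
Call a map $\R^{m_\ell}\to\mathcal K_j$ \emph{admissible} if it is $j^2$-Lipschitz with respect to $\|\cdot\|_\infty$. For $\ell\ge1$ fix a finite set $\mathcal M_{j,\ell}$ of $C^\infty$ admissible maps such that every admissible map is within $2^{-\ell}$ of one of them, uniformly on $[-1,1]^{m_\ell}$. Such a set exists by the Arzel\`a--Ascoli theorem, because mollification preserves admissibility.

\noindent\textbf{Step II}: The nodes of depth $\ell$ in the \emph{tree} of stage $j$ are the sequences $a=(M_0,\dots,M_\ell)$ with $M_0\equiv[0\ I]$, $M_i\in\mathcal M_{j,i}$ for $i\ge1$, and
\begin{equation}\label{eq:edge}
\|M_{i+1}-M_i\|\le j^22^{-i}\quad\text{on }[-1,1]^{m_{i+1}},\qquad0\le i<\ell.
\end{equation}
Write $M_a\coloneqq M_\ell$. The set $\ch(a)$ of one-step extensions of $a$ is finite, and it is nonempty because $M_a$ is admissible at level $\ell+1$. For each node $a$, the controller state contains a probability vector $(p_b)_{b\in\ch(a)}$, which is initially uniform. For $a$ of depth $\ell$ define
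\begin{equation}\label{eq:rec}
\bar H_a\coloneqq\sum_{b\in\ch(a)}p_b\hat H_b,\qquad\hat H_a\coloneqq(1-\theta_\ell)M_a(r_\ell)+\theta_\ell\bar H_a.
\end{equation}
At each time this recursion is finite, since $\theta_\ell=0$ for large $\ell$. The matrices $\hat H_a$, $\bar H_a$ and $\hat H_b$, $b\in\ch(a)$, are convex combinations of values of the models at $a$ and its descendants. They therefore lie in $\mathcal K_j$, and \eqref{eq:edge} gives
\begin{equation}\label{eq:close}
\max\big\{\|\hat H_a-M_a(r_\ell)\|,\ \|\bar H_a-M_a(r_\ell)\|,\ \|\hat H_b-M_a(r_\ell)\|\big\}\le2j^22^{-\ell}.
\end{equation}
Let $[\hat F_j\ \hat G_j]$ be the value of $\hat H_a$ at the root. Put $v_j\coloneqq-\hat G_j^{-1}\hat F_j$ and $\bar v_j\coloneqq[1\ v_j^\top]^\top$. Since $\sym\hat G_j\succeq I$,
\begin{equation}\label{eq:v}
[\hat F_j\ \hat G_j]\bar v_j=0,\qquad\|v_j\|\le j,\qquad\|\bar v_j\|\le2j.
\end{equation}

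\noindent\textbf{Step III}: Let $\gamma_{j,\ell}\coloneqq2^\ell|\mathcal M_{j,\ell+1}|$ and $\Lambda_i\coloneqq(1+\tau_i)\max_{j,\ell\le i}\gamma_{j,\ell}$. Define
\[
\psi(\rho)\coloneqq\sum_{i\ge1}\frac{1-\omega(2^i\rho)}{2^{i^2}\Lambda_i},\qquad\eta(s)\coloneqq\psi(\|s\|)\frac{s}{\|s\|},\quad\eta(0)\coloneqq0.
\]
The barrier $\chi$ and a scalar integrator $\hat d$ select the stage through
\[
\zeta\coloneqq\beta(t)\|s\|^2,\qquad\chi\coloneqq\frac{\zeta}{1-\zeta},\qquad\kappa\coloneqq\hat d+\chi.
\]
The functions $\varrho_j(\kappa)\coloneqq\omega(4(\kappa-2j-\frac12)^2)$ have disjoint supports, and $\varrho_j=1$ on $[2j,2j+1]$. The function $\alpha_j(\hat d)\coloneqq\omega(2j+2-\hat d)$ is nondecreasing, and it is positive exactly when $\hat d>2j$. The protocol is
\begin{subequations}\label{eq:ctrl}
\begin{align}
u&=\sum_{j\ge1}\varrho_j(\kappa)\,Q_j\,(v_j-j^5s),\label{eq:u}\\
\dot{\hat d}&=\|s\|\psi(\|s\|),\qquad\hat d(0)=2,\label{eq:dhat}\\
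\dot p_b&=\gamma_{j,\ell}\,\alpha_j(\hat d)\,\theta_\ell(t)\,\omega(2^\ell\|s\|)\;p_b\;\eta(s)^\top(\hat H_b-\bar H_a)\bar v_j,\label{eq:p}
\end{align}
\end{subequations}
where \eqref{eq:p} applies to every stage $j$, every node $a$ of depth $\ell$ in that stage, and every $b\in\ch(a)$. The controller state is $\xi=(\hat d,U,p)$, with norm $|\hat d|+\|U\|+\|p\|$, where $\|p\|\coloneqq\sup_a\sum_{b\in\ch(a)}|p_b|$. Its domain consists of the histories in which $\zeta<1$ and the weights are probability vectors. The design depends only on $n,k,\lambda,\phi$ and $\delta_*$.

\textbf{\textit{Control design philosophy}}: Each stage tries a direction $Q_j$, a proportional gain $j^5$, and a feedforward term $v_j$ computed from a mixture of models. Mixing preserves the Lipschitz constant of the models and the invertibility of their input matrices. This allows the records to contain the controller's own past input without making the gain unbounded. Level $\ell$ chooses among very many models and needs the large adaptation rate $\gamma_{j,\ell}$. However, it changes the estimate only by $O(2^{-\ell})$, which the proportional term dominates when $\|s\|>2^{-\ell}$. The level is therefore switched off for large errors. Where it is on, $\psi$ is small enough to offset $\gamma_{j,\ell}$.

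Two lemmas, proved in the Appendix, collect the properties of $\psi$ and extend \eqref{eq:det} to inputs that are close only after integration.

\begin{lemma}\label{lem:psi}
The function $\psi$ is nondecreasing, and $0<\psi(\rho)\le\min\{1,C_q\rho^q\}$ for all $\rho>0$ and $q\ge0$. The maps $\eta(s)$ and $\|s\|\psi(\|s\|)$ are $C^\infty$, and $\int_0^\infty\delta_0\psi(\delta_0)\dd t<\infty$. For each $j$, the maps $s\mapsto\gamma_{j,\ell}\,\omega(2^\ell\|s\|)\eta(s)$ are bounded and Lipschitz, uniformly in $\ell$.
\end{lemma}

\begin{lemma}\label{lem:weak}
Under Assumptions~\ref{a:reg} and \ref{a:main}(B), for every $R$ there are $T,C>0$ such that any two solutions $(x^i,z^i,u^i)$, $i=1,2$, of the undisturbed plant on $[0,T]$, with continuous inputs and bounded by $R$, satisfy
\[
\|z^1(T)-z^2(T)\|\le\tfrac34\|z^1(0)-z^2(0)\|+C\int_0^T\big(\|x^1-x^2\|+\|D\|\big)\dd\tau,\qquad D(\tau)\coloneqq\int_0^\tau(u^2-u^1).
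\]
\end{lemma}

On every region where $t$ and $\kappa$ are bounded, only finitely many stages and levels act in \eqref{eq:ctrl}. By Lemma~\ref{lem:psi}, the right-hand sides are then $C^\infty$ functions of $x$ and of finitely many current and delayed controller states. In this sense the feedback is smooth.

\begin{theorem}\label{thm:main}
Let the plant \eqref{eq:plant} and the reference $\xd$ satisfy Assumptions~\ref{a:reg}--\ref{a:main}. For every $(x(0),z(0))$, the closed loop with \eqref{eq:ctrl} has a unique solution, which exists for all $t\ge0$ and has the following properties.
\begin{enumerate}
\item[(i)] $\|s(t)\|<\phi(t)$ for all $t>0$.
\item[(ii)] $\|e(t)\|\le C_0\exp(-\lambda_0(t-t_0))\|e(t_0)\|+C_0(1+\lambda_0^{-1})\sup_{\tau\ge t_0}\phi(\tau)$ for all $t\ge t_0>0$, with $\lambda_0,C_0$ as in \eqref{eq:filter}.
\item[(iii)] $\lim_{t\to\infty}e(t)=0$.
\item[(iv)] The signals $x,z,u,\chi,\xi$ are bounded.
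\item[(v)] The solution has bounded gain.
\end{enumerate}
\end{theorem}

\begin{remark}[\textbf{Cost of the generality}]
Along each solution only finitely many stages are used. The number of levels in use grows without bound, although as slowly as desired if the $\tau_\ell$ are chosen large. The sets $\mathcal M_{j,\ell}$ are extremely large, and no speed of convergence is claimed beyond (i) and (ii). As in \cite{ver}, the bounds in (iv) depend on the plant, the reference and the initial state, and so does the constant $m$ in (v).
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We construct a maximal solution, show that $\kappa$ is bounded on it, and then deduce convergence and the gain bound.

\noindent\textbf{1) Existence of a maximal solution.}\\
While $t$ and $\kappa$ are bounded, the closed loop is a finite system of differential equations with finitely many constant delays. Its right-hand side is continuous in $t$ and locally Lipschitz in the other arguments. Since $\zeta(0)=0$, the method of steps gives a unique maximal solution on some $[0,t_{\max})$, along which $\zeta<1$. By \eqref{eq:p}, $\dot p_b$ is a multiple of $p_b$, and the derivative of $1-\sum_{b\in\ch(a)}p_b$ is a multiple of that quantity. The weights thus remain positive probability vectors. Consequently, the solution extends beyond any finite time up to which $x,z,\kappa$ are bounded.

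The error $s$ is bounded near $t=0$ by continuity, and afterwards because $\zeta<1$. By \eqref{eq:filter} and Assumption~\ref{a:z}, $(x,z)$ stays in a compact set $\mathcal C$ on $[0,t_{\max})$. Take $Q,g$ from Assumption~\ref{a:G}. Since $G$ is bounded on $\mathcal C\times\R_{\ge0}$, we may rescale and slightly perturb $Q$, and decrease $g$, so that $Q=Q_j$ for infinitely many $j$. Define the bounded matrix function
\[
H(t)\coloneqq g^{-1}\big[\,F(x(t),z(t),t)-\xd^{(k)}(t)\quad G(x(t),z(t),t)Q\,\big].
\]

\noindent\textbf{2) Boundedness of $\kappa$.}\\
Suppose that $\kappa$ is unbounded. Let $j$ be large with $Q_j=Q$, so that in particular $H(t)\in\mathcal K_j$ for all $t$. Below, $C$ denotes constants that may depend on the solution but not on $j$, $\ell$ or time.

\emph{a) An interval spent in stage $j$.} Whenever $\kappa\in[2j,2j+1]$, \eqref{eq:u} and \eqref{eq:v} give
\begin{equation}\label{eq:s}
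\dot s=gH\bar v_j+\Phi e-j^5GQs,\qquad s^\top\dot s\le Cj\|s\|-gj^5\|s\|^2.
\end{equation}
Let $t_2$ be the first time at which $\kappa=2j+1$, so that $\dot\kappa(t_2)\ge0$. If $\chi(t_2)\ge\frac12$, then $\zeta(t_2)\ge\frac13$, and \eqref{eq:s} yields $\dot\zeta(t_2)\le Cj-\frac23gj^5$. Since $\dot\chi=\dot\zeta/(1-\zeta)^2$ and $\dot{\hat d}\le C$, this makes $\dot\kappa(t_2)$ negative for large $j$. Hence
\begin{equation}\label{eq:advance}
\hat d(t_2)>2j+\tfrac12.
\end{equation}
Let $t_1<t_2$ be the first time at which $\hat d=2j$, and put $J\coloneqq[t_1,t_2]$. On $J$ we have $2j\le\hat d\le\kappa\le2j+1$, so \eqref{eq:s} holds. The weights of stage $j$ are still uniform at $t_1$.

By \eqref{eq:s}, $\|s(t)\|\le Cj^{-4}+C\exp(-gj^5(t-t_1))$ on $J$. Thus $\|u\|\le Cj$ on $[t_1+1,t_2]$. On $[0,t_2]$ only stages up to $j$ act, so $\|u\|,\|U\|\le Cj^5$ there. With $t_3\coloneqq t_1+j$, the equation for $U$ now gives
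\begin{equation}\label{eq:wbound}
\|u\|+\|w\|+\|\dot w\|\le Cj\quad\text{on the possibly empty interval }[t_3,t_2].
\end{equation}

\emph{b) Integral estimates.} For measurable $f\ge0$ on $[0,t_2]$, extended by zero to negative times, let
\[
\langle f\rangle\coloneqq\sup_{\tau\ge0}\int_0^{t_2}\psi(\|s(t)\|)f(t-\tau)\dd t.
\]
This functional is monotone and sublinear. It does not increase when $f$ is delayed, and $\langle f\rangle\le\int_0^{t_2}f$. Convolution with a nonnegative kernel on $\R_{\ge0}$ increases it at most by the mass of the kernel as a factor. Since $\psi$ is nondecreasing, $\psi(\rho)\rho'\le\rho\psi(\rho)+\rho'\psi(\rho')$. Moreover, $\int_0^{t_2}\|s\|\psi(\|s\|)=\hat d(t_2)-2\le2j$. Therefore $\langle f\rangle\le2j+\int_0^{t_2}f\psi(f)$. Lemma~\ref{lem:psi} and \eqref{eq:filter} then give, for each fixed negligible $\delta$,
\begin{equation}\label{eq:br}
\langle\|s\|\rangle+\langle\|e\|\rangle+\langle\delta_0\rangle+\langle\delta\rangle\le Cj.
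\end{equation}

\emph{c) The record nearly determines $H$.} We claim that there are a constant $C_1$, independent of $j$, and a function $E\ge0$ with $\langle E\rangle\le Cj^2$ such that
\begin{equation}\label{eq:pred}
\|H(t)-H(t')\|\le C_1j\big(\|r_\ell(t)-r_\ell(t')\|_\infty+2^{-\ell}\big)+E(t)+E(t')\qquad(t,t'\in J,\ \ell\ge1).
\end{equation}
Under (A), let $\delta$ be the negligible function obtained for $\mathsf z=z$, extended by zero beyond $t_{\max}$. By Assumption~\ref{a:reg}, $H$ differs from a constant matrix by at most $E\coloneqq C(\|e\|+\delta)$. The claim follows from \eqref{eq:br}.

Assume now (B). For an initial time $t_0\in[0,t_{\max})$ define
\[
\dot z^\circ=F_z(\bxd,z^\circ),\quad z^\circ(t_0)=z(t_0),\qquad\Gamma\coloneqq G(\bxd,z^\circ),\qquad u^\circ\coloneqq\Gamma^{-1}\big(\xd^{(k)}-F^0(\bxd,z^\circ)\big).
\]
Then $(\bxd,z^\circ,u^\circ)$ solves the undisturbed plant on $[t_0,\infty)$. By Assumptions~\ref{a:reg}--\ref{a:z}, these \emph{ideal solutions} are bounded by one constant $R$, and $\Gamma^{-1}$ is bounded and Lipschitz in time, uniformly in $t_0$. Take $T$ from Lemma~\ref{lem:weak} for this $R$. With $e$ and $d$ extended by zero to negative times, set
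\[
\epsilon(t)\coloneqq\|e(t-T)\|+\int_{t-T}^t\big(j\|e\|+\|d\|\big)\dd\tau.
\]
By \eqref{eq:br}, $\langle\epsilon\rangle\le Cj^2$.

Let $t\in[t_3+T,t_2]$ and consider the ideal solution that starts at $t-T$. On $[t-T,t]$, Gronwall's inequality gives $\|z-z^\circ\|\le C\int_{t-T}^t\|e\|$. Subtracting the two equations for $\dot x_k$ and using \eqref{eq:wbound}, we get
\[
\|\dot e_k-\Gamma(u-u^\circ)\|\le Cj(\|e\|+\|z-z^\circ\|)+\|d\|.
\]
Multiplying by $\Gamma^{-1}$ and integrating $\Gamma^{-1}\dot e_k$ by parts yields $\|\int_{t-T}^\tau(u-u^\circ)\|\le C(\|e(\tau)\|+\epsilon(t))$ for $\tau\in[t-T,t]$. Hence
\begin{equation}\label{eq:ideal}
\|z(t)-z^\circ(t)\|+\int_{t-T}^t\Big\|\int_{t-T}^\tau(u-u^\circ)\Big\|\dd\tau\le C\epsilon(t).
\end{equation}
Now take $t,t'\in[t_3+T,t_2]$. By time invariance, Lemma~\ref{lem:weak} applies to the ideal solutions that start at $t-T$ and $t'-T$. Using \eqref{eq:ideal} and the identity $\int_{t-T}^\tau u=U(\tau)-U(t-T)+\int_{t-T}^\tau U$, we obtain
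\begin{equation}\label{eq:window}
\|z(t)-z(t')\|\le\tfrac34\|z(t-T)-z(t'-T)\|+C\max_{0\le\tau\le T}\|w(t-\tau)-w(t'-\tau)\|+C\epsilon(t)+C\epsilon(t').
\end{equation}

For $t,t'\in[t_3,t_2]$, iterate \eqref{eq:window} $N\coloneqq\lfloor\min\{t-t_3,\,t'-t_3,\,\ell^2\}/T\rfloor$ times. Every lag $\tau\in[0,NT]$ exceeds a lag sampled in $r_\ell$ by at most $2^{-\ell}$. By \eqref{eq:wbound}, the corresponding arguments of $\tanh$ are bounded independently of $j$, and $w$ is $Cj$-Lipschitz. Therefore
\[
\|\xd^{(k)}(t)-\xd^{(k)}(t')\|+\max_{0\le\tau\le NT}\|w(t-\tau)-w(t'-\tau)\|\le Cj\big(\|r_\ell(t)-r_\ell(t')\|_\infty+2^{-\ell}\big).
\]
Let $\nu\coloneqq T^{-1}\ln\frac43$. Put $f_0(t)\coloneqq\min\{1,\exp(-\nu(t-t_3))\}$ on $J$ and $f_0\coloneqq0$ before $t_1$. Then $\langle f_0\rangle\le j+\nu^{-1}$. The term left over by the iteration is at most $C(\frac34)^N\le C(f_0(t)+f_0(t')+2^{-\ell})$. Since $F^0$ and $G$ are Lipschitz on $\mathcal C$ and $x=\bxd+e$, inequality \eqref{eq:pred} follows for $t,t'\ge t_3$ with
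\[
E(t)\coloneqq C\Big(\|e(t)\|+\|d(t)\|+f_0(t)+\sum_{i\ge0}(\tfrac34)^i\epsilon(t-iT)\Big).
\]
If $t$ or $t'$ is smaller than $t_3$, then $f_0=1$ there, and \eqref{eq:pred} holds because $H$ is bounded. Finally, $\langle E\rangle\le Cj^2$ by part b). This proves the claim.

\emph{d) A branch of the tree that follows $H$.} We use McShane's extension formula \cite{mcs}. Let $h$ be an entry of $H$, let $c_\ell\coloneqq C_1j2^{-\ell}$, and define on $\R^{m_\ell}$
\[
h_\ell(r)\coloneqq\inf_{t'\in J}\big\{h(t')+E(t')+C_1j\|r-r_\ell(t')\|_\infty\big\}.
\]
This function is $C_1j$-Lipschitz. By \eqref{eq:pred}, $|h_\ell(r_\ell(t))-h(t)|\le E(t)+c_\ell$ on $J$. Put $\tilde h_1\coloneqq h_1$ and
\[
\tilde h_{\ell+1}\coloneqq\min\big\{\max\{h_{\ell+1},\tilde h_\ell-c_\ell\},\ \tilde h_\ell+c_\ell\big\}.
\]
These functions are also $C_1j$-Lipschitz, and $|\tilde h_{\ell+1}-\tilde h_\ell|\le c_\ell$ everywhere. Moreover, $\tilde h_{\ell+1}$ lies between $\min\{h_{\ell+1},\tilde h_\ell+c_\ell\}$ and $\max\{h_{\ell+1},\tilde h_\ell-c_\ell\}$. By induction, $|\tilde h_\ell(r_\ell(t))-h(t)|\le E(t)+c_\ell$ on $J$.

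Assemble the entries $\tilde h_\ell$ into a matrix and project it onto $\mathcal K_j$. The projection is nonexpansive and fixes $H(t)$. For large $j$ the resulting map is admissible, so it is within $2^{-\ell}$ of some $M_\ell\in\mathcal M_{j,\ell}$ on the cube. There we have $\|M_1-M_0\|\le j$ and, for $\ell\ge1$, $\|M_{\ell+1}-M_\ell\|\le Cj2^{-\ell}\le j^22^{-\ell}$. Hence every $a_\ell\coloneqq(M_0,\dots,M_\ell)$ is a node. Together with \eqref{eq:close}, this gives
\begin{equation}\label{eq:branch}
\|H(t)-\hat H_{a_\ell}(t)\|\le C\big(E(t)+j^22^{-\ell}\big)\qquad(t\in J,\ \ell\ge0).
\end{equation}
For $\ell=0$ this holds simply because both matrices lie in $\mathcal K_j$. The branch depends on the solution, but it is constant on $J$ and is used only in the analysis.

\emph{e) The Lyapunov estimate.} Let $\Psi(\rho)\coloneqq\int_0^\rho\psi$ and $\alpha(t)\coloneqq\alpha_j(\hat d(t))$. On $J$ consider
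\[
V\coloneqq g^{-1}\alpha\,\Psi(\|s\|)+\sum_{\ell\ge0}\frac1{\gamma_{j,\ell}}\ln\frac1{p_{a_{\ell+1}}}\ \ge0.
\]
At $t_1$ we have $\alpha=0$ and uniform weights, so $V(t_1)\le\sum_\ell2^{-\ell}=2$. Only finitely many terms of the series vary on $J$. Write $\psi$ for $\psi(\|s\|)$ and $\sigma_\ell\coloneqq\theta_\ell\,\omega(2^\ell\|s\|)$. From \eqref{eq:s}, \eqref{eq:p} and $\dot\alpha\ge0$,
\[
\dot V\le C\dot\alpha-j^5\alpha\|s\|\psi+C\psi\|e\|+\alpha\,\eta^\top\Big(H-\sum_{\ell\ge0}\sigma_\ell(\hat H_{a_{\ell+1}}-\bar H_{a_\ell})\Big)\bar v_j.
\]
At a given time, let $\ell_*$ be the least $\ell$ such that $2^{-\ell}<\|s\|$ or $\tau_\ell>t$. Then $2^{-\ell_*}\le\|s\|+\delta_0$. For $\ell<\ell_*$ we have $\sigma_\ell=\theta_\ell=1$, and hence $\bar H_{a_\ell}=\hat H_{a_\ell}$. These terms of the sum telescope to $\hat H_{a_{\ell_*}}-\hat H_{a_0}$, and $\hat H_{a_0}\bar v_j=0$ by \eqref{eq:v}. By \eqref{eq:close}, the other terms have total norm at most $8j^22^{-\ell_*}$. Using \eqref{eq:branch} with $\ell=\ell_*$, we arrive at
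\[
\dot V\le C\dot\alpha-j^5\alpha_j(\hat d)\,\dot{\hat d}+C\psi\,\big(\|e\|+jE+j^3\|s\|+j^3\delta_0\big).
\]
Integrate over $J$, and use \eqref{eq:advance}, \eqref{eq:br} and $\langle E\rangle\le Cj^2$:
\[
j^5\int_{3/2}^2\omega(y)\dd y=j^5\int_{2j}^{2j+1/2}\alpha_j(y)\dd y\le Cj^4.
\]
The first integral is positive and independent of $j$, so this fails for large $j$. Hence $\kappa$ is bounded.

\noindent\textbf{3) Asymptotic tracking.}\\
By part 1), $t_{\max}=\infty$. Property (i) is the inequality $\zeta<1$, and (ii) follows from (i) and \eqref{eq:filter}. Since $\hat d,\chi\ge0$ have a bounded sum, both are bounded and only finitely many stages act. Thus $u$ and $U$ are bounded, and $\|p\|=1$, which proves (iv). In particular $\dot s$ is bounded. The function $\|s\|\psi(\|s\|)$ is then uniformly continuous, and it is integrable by \eqref{eq:dhat}. Barbalat's lemma and the positivity and monotonicity of $\psi$ give $s\to0$. Property (iii) follows from \eqref{eq:filter}.

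\noindent\textbf{4) Bounded gain.}\\
By (iv), there is a neighborhood of the solution, of radius independent of $t$, in which $s$, $\kappa$ and $(1-\zeta)^{-1}$ are bounded. There $\kappa$ is uniformly Lipschitz in $(x,\hat d)$, and only finitely many stages act. Fix one of them.

For fixed weights, each $\hat H_a$ and $\bar H_a$ is a convex combination of admissible maps of the records. It is therefore Lipschitz in the history of $U$, with a constant independent of $a$ and $t$. For fixed records and two families of weights $p,p'$, let $\Delta_\ell$ be the largest difference between the two values of $\hat H_a$, or of $\bar H_a$, over the nodes $a$ of depth $\ell$. Since $\sum_b(p_b-p_b')\hat H_b=\sum_b(p_b-p_b')(\hat H_b-M_a(r_\ell))$, \eqref{eq:rec} and \eqref{eq:close} give
\[
\Delta_\ell\le\Delta_{\ell+1}+2j^22^{-\ell}\|p-p'\|.
\]
By \eqref{eq:close}, $\Delta_\ell\to0$. Hence $\Delta_\ell\le4j^2\|p-p'\|$ for all $\ell$.

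The map $[A_0\ A_1]\mapsto A_1^{-1}A_0$ is Lipschitz on $\mathcal K_j$. So $v_j$, $u$, $\dot U$ and $\dot{\hat d}$ are Lipschitz with respect to $\|\cdot\|_t$, uniformly in $t$. Finally, \eqref{eq:p} has the form $\dot p_b=p_bY_b$. By the above and Lemma~\ref{lem:psi}, the $Y_b$ are bounded and Lipschitz uniformly in $b$ and $t$. The inequality
\[
\sum_{b\in\ch(a)}|p_bY_b-p_b'Y_b'|\le\|p-p'\|\sup_b|Y_b|+\sup_b|Y_b-Y_b'|
\]
completes the proof of (v).
\end{proof}

\section{Limits of Bounded-Gain Control}\label{sec:limits}

Assumption~\ref{a:main}(B) restricts the disturbance and the internal dynamics. We now examine both restrictions for arbitrary controllers in the sense of Sec.~\ref{sec:PF}, with any amount of memory and without a funnel requirement. A controller \emph{succeeds} on a plant and a reference if, from every initial state, the solution has bounded gain and $e(t)\to0$.

Let $\mathcal E$ be a nonempty family of continuous nonincreasing functions $\R_{\ge0}\to(0,\infty)$. Let $\mathcal P(\mathcal E)$ be the class of plants that satisfy Assumptions~\ref{a:reg}--\ref{a:z} and \ref{a:main}(B), except that the condition on $d$ is replaced by $\|d\|\le C\bar\delta$ for some $C$ and some $\bar\delta\in\mathcal E$.

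\begin{theorem}\label{thm:limits}
(a) A controller that succeeds on every plant in $\mathcal P(\mathcal E)$ and every reference exists if and only if there is a rate $\delta_*$ such that $\bar\delta/\delta_*$ is bounded for each $\bar\delta\in\mathcal E$. The condition is already necessary for $\xd\equiv0$.

(b) There is a $C^\infty$ time-invariant plant with $G=I$ that satisfies Assumptions~\ref{a:reg}--\ref{a:z} and on which no controller succeeds for $\xd\equiv0$.
\end{theorem}

\begin{remark}[\textbf{Convergence alone is not enough}]
No rate dominates all continuous rates. By (a), no controller succeeds on all these plants under all continuous disturbances that tend to zero, and hence none does under all bounded ones. The square-integrability condition of \cite{ver} can thus be replaced by any prescribed rate, but not by mere convergence. Part (b) shows that \eqref{eq:det} cannot be deleted. It does not assert that \eqref{eq:det} is necessary for each individual plant.
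\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:limits}]
Sufficiency in (a) follows from Theorem~\ref{thm:main}. In the rest of the proof, $\xd\equiv0$, $x(0)=0$, $G=I$, and only the first component of $F$ is nonzero. We call this component the drift, and we write $y$ for the first component of $x_k$.

\noindent\textbf{1) A short-time estimate.}\\
Let two closed-loop solutions $X,X'$ coincide on $[0,t_0]$, and let $X$ be $m$-regular at all times. Put $P\coloneqq y'-y$, $S(t)\coloneqq\|X'-X\|_t$ and $L\coloneqq m+1$. Suppose that, on an interval starting at $t_0$, the drift of $X'$ minus that of $X$ equals $cP+b$, with a constant $c\ge0$ and a continuous $b\ge0$. As long as $S\le1/m$,
\begin{equation}\label{eq:diff}
|\dot P-cP-b|\le LS,\qquad S(t)\le\max_{[t_0,t]}|P|+L\int_{t_0}^tS.
\end{equation}
With $B(t)\coloneqq\int_{t_0}^tb$, this gives $|P-B|\le(c+L)(t-t_0)S$ and $S\le B+(c+2L)(t-t_0)S$. By continuity,
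\begin{equation}\label{eq:short}
S(t)\le\tfrac54B(t),\quad P(t)\ge\tfrac34B(t)\qquad\text{if }(c+2L)(t-t_0)\le\tfrac15\text{ and }B(t)<\tfrac4{5m}.
\end{equation}

\noindent\textbf{2) Small disturbances force large gains.}\\
Let a controller succeed on $\mathcal P(\mathcal E)$. For continuous $h$, let $X^h$ denote the solution for the plant with drift $h(t)$ and no internal state. A \emph{segment} is a pair $(h,T)$ with $h$ continuous and zero on $[T,\infty)$. Its plant belongs to $\mathcal P(\mathcal E)$. We claim that, for every segment $(h,T)$, every $m$ and every $\varepsilon>0$, there is a segment $(h',T')$ such that
\begin{equation}\label{eq:force}
\begin{gathered}
T'\ge T+1,\qquad h'=h\text{ on }[0,T],\qquad|h'|\le\varepsilon\text{ on }[T,\infty),\\
X^{h'}\text{ is not $m$-regular at some time in }[0,T'].
\end{gathered}
\end{equation}
Suppose not. Then every solution whose drift, as a function of time, equals $h$ on $[0,T]$ and is bounded by $\varepsilon$ afterwards is $m$-regular at all times. Indeed, such a drift can be cut off after any given time without changing the solution up to that time.

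Let $c\coloneqq6L$, and choose $r\in(0,1/m]$ with $2cr\le\varepsilon/3$. The smooth function $f(y)\coloneqq c\,\omega(|y|/r)\,y$ is bounded by $\varepsilon/3$ and equals $cy$ for $|y|\le r$. Put $d_0(t)\coloneqq h(t)-\omega(t-T+1)f(y^h(t))$, and fix $\bar\delta\in\mathcal E$. Let $\pi$ be continuous, zero on $[0,T]$, and such that $|\pi|\le\min\{\varepsilon/3,\bar\delta\}$. The plant with drift $f(y)+d_0(t)+\pi(t)$ belongs to $\mathcal P(\mathcal E)$, so its solution satisfies $y_\pi(t)\to0$. By uniqueness this solution equals $X^h$ on $[0,T]$, and afterwards its drift is bounded by $\varepsilon$. It is therefore $m$-regular at all times.

Let such a $\pi$ have compact support. Choose $t_0>T$, as late as desired, with $\pi=0$ and $|y_\pi|\le r/4$ on $[t_0,\infty)$. Let $\pi'\coloneqq\pi+b$, where $b$ is continuous, positive on $(t_0,t_0+1)$, zero elsewhere, and small enough for $\pi'$ to obey the same bound. We show that $|y_{\pi'}|\ge r/4$ at some time after $t_0$.

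Otherwise $P\coloneqq y_{\pi'}-y_\pi$ satisfies $|P|<r/2$ after $t_0$. Both solutions then stay where $f$ is linear, and part 1) applies. By \eqref{eq:short}, $0<S<2P$ immediately after $t_0$. As long as this holds, $S<r\le1/m$, and \eqref{eq:diff} gives $\dot P\ge4LP$. Then $P$ increases and $\int_{t_0}^tP\le P(t)/(4L)$, so \eqref{eq:diff} gives $S\le\frac32P$. The inequality $0<S<2P$ therefore persists forever, and $P$ grows exponentially. This contradicts $|P|<r/2$.

Starting from $\pi=0$, add such bumps repeatedly, each after the excursion caused by the previous one. Their sum is an allowed function $\pi$ with $\limsup_{t\to\infty}|y_\pi(t)|\ge r/4$. This contradicts $y_\pi\to0$ and proves \eqref{eq:force}.

\noindent\textbf{3) Necessity in (a).}\\
Build a countable tree of segments with root $(0,0)$. A node $N=(h,T)$ of depth $m-1$ has one child $(h_i,T_i)$ for each $i\ge1$, given by \eqref{eq:force} with this $m$ and $\varepsilon=2^{-i}$. The function
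\[
\delta_N(t)\coloneqq\inf\big(\{1\}\cup\{2^{-i}:T_i\le t\}\big)
\]
is nonincreasing and tends to zero.

Fix $\bar\delta\in\mathcal E$, and call a node \emph{feasible} if $|h|\le\bar\delta$. The root is feasible. An infinite branch of feasible nodes would define a continuous drift, bounded by $\bar\delta$, whose solution fails to be $m$-regular at some time for every $m$. This contradicts success. Hence some feasible node $N$ has no feasible child. For each $i$ there is then $t\in[T,T_i]$ with $\bar\delta(t)<|h_i(t)|\le2^{-i}$. Since $\bar\delta$ is nonincreasing, $\bar\delta\le\max\{1,\bar\delta(0)\}\,\delta_N$. Enumerate the nodes as $N_1,N_2,\dots$. Then $\delta_*\coloneqq\sum_i2^{-i}\delta_{N_i}$ is a rate with the required property.

\noindent\textbf{4) Proof of (b).}\\
Smale's horseshoe \cite{sma} is a $C^\infty$ diffeomorphism $\mathsf f$ of the sphere $\mathbb S^2$ with two disjoint compact sets $R_{+1},R_{-1}$ such that, for every sequence $\sigma\in\{\pm1\}^{\mathbb N_0}$, some point $\mathsf p$ satisfies $\mathsf f^i(\mathsf p)\in R_{\sigma_i}$ for all $i\ge0$. Consider the unit-speed suspension flow on the compact manifold obtained from $\mathbb S^2\times[0,1]$ by identifying $(\mathsf p,1)$ with $(\mathsf f(\mathsf p),0)$. On it define the smooth function $h_0(\mathsf p)b_0(\vartheta)$, $\vartheta\in[0,1]$. Here $h_0=\pm1$ on $R_{\pm1}$, and $b_0$ is positive on $(0,1)$ and flat at both ends. Embed the manifold in some $\R^{n_z}$. Extend the vector field smoothly to a field $F_z(z)$ that equals $-z$ outside a ball, and extend the function to a smooth drift. Assumptions~\ref{a:reg}--\ref{a:z} hold. For every $\sigma$, some $z(0)$ produces the drift $\sigma_ib_0(t-i)$ on $[i,i+1]$ for all $i\ge0$.

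Suppose that a controller succeeds. The solution $X$ on $[0,i]$ depends only on $\sigma_0,\dots,\sigma_{i-1}$. So the set of $\sigma$ for which it is $m$-regular at all times is closed in the product topology. These sets cover $\{\pm1\}^{\mathbb N_0}$, and by Baire's theorem one of them contains a cylinder. For this $m$, choose $\vartheta\in(0,\frac1{10L}]$ with $B_0\coloneqq2\int_0^\vartheta b_0<\frac4{5m}$. The closed sets $\{\sigma:|y(t)|\le B_0/4\text{ for all }t\ge i_0\}$, $i_0\in\mathbb N$, cover the cylinder, so one of them contains a subcylinder. Take two sequences in it that first differ at an index $i\ge i_0$. By \eqref{eq:short} with $c=0$, the two values of $y(i+\vartheta)$ differ by at least $\frac34B_0$. Both are at most $B_0/4$ in absolute value, which is a contradiction.
\end{proof}

\section{Examples}\label{sec:ex}

In view of the size of the controller, we give analytical examples and no simulations. In each, the maps are unknown, time invariant and locally Lipschitz, Assumption~\ref{a:G} is in force, and the reference is arbitrary.

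\emph{Absent or stable internal dynamics.} If there is no internal state, Assumption~\ref{a:z} and \eqref{eq:det} are void. If $\dot z=A_zz+f_z(x)$ with $A_z$ Hurwitz, both follow from the variation-of-constants formula, however $F^0$ and $G$ depend on $z$.

\emph{Unknown disturbance generators.} Let $z=(z_1,\dots,z_\mu)$ with $z_i\in\R^n$, and consider
\[
\dot x_k=f(x)+G(x)u+z_1,\qquad\dot z_i=z_{i+1}\quad(i<\mu),\qquad\dot z_\mu=f_z(x,z),
\]
where the $z$-system satisfies Assumption~\ref{a:z}. Inequality \eqref{eq:det} follows from the high-gain observer argument of \cite{gho}. For two bounded solutions with the same input and for $K\ge1$, form the scaled difference $\varepsilon\coloneqq(\Delta x_k,K^{-1}\Delta z_1,\dots,K^{-\mu}\Delta z_\mu)$. Adding and subtracting an injection of $\Delta x_k$ gives $\|\dot\varepsilon-KA\varepsilon\|\le C\|\varepsilon\|+CK\|\Delta x\|$, with $A$ Hurwitz and $A,C$ independent of $K$. For large $K$ this yields $\|\varepsilon(T)\|\le C'\exp(-T)\|\varepsilon(0)\|+C'\max_{[0,T]}\|\Delta x\|$, with $C'$ independent of $T$. Taking $T$ large gives \eqref{eq:det}.

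The same controller \eqref{eq:ctrl} therefore rejects any finite sum of sinusoids of unknown number and frequencies, as well as the output of an unknown van der Pol oscillator. Such persistent disturbances violate the fourth assumption of \cite{ver} even for a constant reference.

\section{Conclusion}\label{sec:concl}

For plants of the form \eqref{eq:plant} under Assumptions~\ref{a:reg}--\ref{a:z}, global asymptotic tracking in a funnel with smooth, bounded-gain feedback does not require the dynamics to settle along the reference. Time invariance and incremental detectability suffice, and the control direction may be unknown. Families of unstructured disturbances can be admitted exactly when their envelopes share a decay rate. The controller needs a growing and very large memory. Economical designs for subclasses, prescribed input constraints, and unmatched uncertainties are not treated here.

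\section*{Appendix: Proofs of Lemmas~\ref{lem:psi} and \ref{lem:weak}}

\begin{proof}[Proof of Lemma~\ref{lem:psi}]
Each term of $\psi$ is nonnegative and nondecreasing, and the $i$th term is positive exactly for $\rho>2^{-i}$. Since $\Lambda_i\ge1$, we have $0<\psi\le1$ on $(0,\infty)$. For $q\ge0$ and an integer $q'\ge0$, the $q'$th derivative of $1-\omega(2^i\rho)$, multiplied by $\rho^{-q}$, is bounded by $C_{q'}2^{i(q+q')}$. If $\rho\le2^{1-\ell}$, only terms with $i\ge\ell$ contribute. Since $\Lambda_i$ is nondecreasing,
\[
\rho^{-q}|\psi^{(q')}(\rho)|\le C_{q,q'}\quad(\rho>0),\qquad\rho^{-q}|\psi^{(q')}(\rho)|\le C_{q,q'}/\Lambda_\ell\quad(0<\rho\le2^{1-\ell},\ \ell\ge1).
\]
The first bound gives $\psi\le C_q\rho^q$. It also shows that all derivatives of $\eta(s)$ and $\|s\|\psi(\|s\|)$ tend to zero as $s\to0$, so these maps are $C^\infty$. The second bound gives
\[
\int_0^\infty\delta_0\psi(\delta_0)\dd t\le\sum_{\ell\ge0}\tau_{\ell+1}2^{-\ell}\psi(2^{-\ell})\le C_{0,0}\sum_{\ell\ge0}2^{-\ell}<\infty.
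\]
The map $\gamma_{j,\ell}\,\omega(2^\ell\|s\|)\eta(s)$ vanishes for $\rho=\|s\|\ge2^{1-\ell}$. For smaller $\rho>0$ we have $2^\ell\le2/\rho$, so the map and its Jacobian are bounded by $C\gamma_{j,\ell}(\psi+\psi'+\psi/\rho)$. For $\ell\ge j$ this is at most $C\gamma_{j,\ell}/\Lambda_\ell\le C$. The finitely many maps with $\ell<j$ are smooth and compactly supported.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:weak}]
Take $T,L$ from \eqref{eq:det} for the radius $R+1$. Maxima and integrals below are over $[0,T]$ unless indicated otherwise.

First consider two solutions with the same input, bounded by $R+1$, and let $\Delta x,\Delta z$ be their differences. Gronwall's inequality gives $\max\|\Delta z\|\le C(\|\Delta z(0)\|+\int\|\Delta x\|)$. Also $\|\Delta\dot x\|\le C(\|\Delta x\|+\|\Delta z\|)$. Averaging over a subinterval of length $h\le T$ yields
\[
\max\|\Delta x\|\le h^{-1}\int\|\Delta x\|+Ch\big(\max\|\Delta x\|+\max\|\Delta z\|\big).
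\]
For small $h$ it follows that $L\max\|\Delta x\|\le\frac14\|\Delta z(0)\|+C\int\|\Delta x\|$. With \eqref{eq:det}, this proves the assertion for equal inputs and radius $R+1$.

In general, let $(x^3,z^3)$ start from $(x^1(0),z^1(0))$ with input $u^2$, and put $\Delta\coloneqq(x^3-x^1,z^3-z^1)$. The matrix $G(x^1,z^1)$ is bounded and Lipschitz in time, so the forcing term $\int_0^\tau G(x^1,z^1)\dot D$ can be integrated by parts. As long as $\|\Delta\|\le1$,
\[
\|\Delta(\tau)\|\le C\int_0^\tau\|\Delta\|+C\|D(\tau)\|+C\int\|D\|.
\]
Gronwall's inequality turns this into $\|\Delta(\tau)\|\le C\|D(\tau)\|+C\int\|D\|$. Since $D(0)=0$ and $\|\dot D\|\le2R$, we have $\|D(\tau)\|^2\le4R\int\|D\|$. Hence there is $\varepsilon_0>0$ such that $\int\|D\|\le\varepsilon_0$ implies that the third solution exists on $[0,T]$ with $\|\Delta\|<1$. In that case $\int\|\Delta\|\le C\int\|D\|$, and the equation for $z$ gives $\|z^3(T)-z^1(T)\|\le C\int\|D\|$. The assertion follows by applying the equal-input case to the second and third solutions. If $\int\|D\|>\varepsilon_0$, it holds with any $C\ge2R/\varepsilon_0$.
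\end{proof}

\end{document}
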